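# Convergence of FALCONS: A Short Proof with One Potential Function

Claude

*Autonomous unpublished manuscript*

## Abstract

Furcy and Koenig showed that the real-time search method FALCONS reaches the goal in every trial and converges to a shortest path. Their theorem assumes a finite state space in which the goal can be reached from everywhere, positive action costs, admissible initial values, and systematic tie-breaking. We give a short, self-contained proof under the same assumptions. Once learning has stopped, there is a nonnegative potential that drops by at least the cost of each move and does not overestimate the goal distance of the start state. Termination and optimality follow together. The proof covers directed state spaces, real costs, and multiple goals. If the initial g-values are consistent, it also covers the variant of FALCONS that never updates them.

---

1. $s := s_{start}$.

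2. Unless $s \in G$, choose $s' \in succ(s)$ with the smallest value of
   $f(s') := \max\big(g(s') + h(s'),\ h(s_{start})\big)$. **[F-CALC]**

   Among those, choose one with the smallest $c(s,s') + h(s')$. **[TB]**

   Resolve any further tie systematically. **[TB2]**

3. If $s \ne s_{start}$: **[G-UPDATE]**
   $$g(s) := \max\Big(g(s),\ \min_{p \in pred(s)}\big(g(p) + c(p,s)\big),\ \max_{u \in succ(s)}\big(g(u) - c(s,u)\big)\Big).$$
   If $s \notin G$: **[H-UPDATE]**
   $$h(s) := \max\Big(h(s),\ \min_{u \in succ(s)}\big(c(s,u) + h(u)\big),\ \max_{p \in pred(s)}\big(h(p) - c(p,s)\big)\Big).$$

4. If $s \in G$, stop. Otherwise, set $s := s'$ and return to Step 2.

*Figure 1: One trial of FALCONS (Furcy & Koenig 2000a), with goal set $G$.*

---

## 1 Introduction

FALCONS (Figure 1) was introduced by Furcy and Koenig (2000a) as a faster-learning alternative to LRTA\* (Korf 1990). It learns estimates of the distances from the start and to the goal, and it uses both to choose its moves. The closest earlier work, and the simplest correctness proof known to us, is the accompanying technical report (Furcy & Koenig 2000b), which has seven lemmata, seven corollaries, and four theorems. To prove termination, the report extracts a cycle from an infinite trial, shows that the cycle lies on one side of an f-value threshold, and refutes each side separately. It then proves optimality by a further analysis of ties along the final path.

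We replace these three arguments with a single inequality. For the final heuristic values, a large constant $M$, and the potential

$$\Phi(s) = h(s) + M\big(f(s) - h(s_{start})\big),$$

every move from $s$ to $s'$ satisfies $c(s,s') \le \Phi(s) - \Phi(s')$. The rest of a trial therefore costs at most $\Phi(s)$. This bound is finite, which gives termination. At the start state it equals $h(s_{start})$, which gives optimality.

We also supply a step that the report leaves out. Its Lemma 3 infers that the values change only finitely often because they are nondecreasing and bounded. This is valid for rational costs, where the values stay in finitely many arithmetic progressions. However, the theorem allows arbitrary positive costs, and Step 3 both adds and subtracts them. Already for the costs $1$ and $\sqrt2$, the signed sums are dense. Our Lemma 2 handles real costs without a lower bound on the size of an increase, such as Bulitko and Lee (2006) use for a related family of algorithms.

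Several ingredients come from earlier work, although we prove everything we use. The plan of waiting until learning stops, our Lemma 1, and the first half of the proof of our Lemma 3 follow the report (its Lemmata 1–4). The report also uses a telescoping sum, of h-values, in its Theorem 3. Such sums are standard for LRTA\*, and Shimbo and Ishida (2003) use them for both termination and convergence. Turning a lexicographic rule into a single objective with a large weight is the familiar "big $M$" device from optimization. What we add is the potential $\Phi$ and the proof of Lemma 2.

## 2 Setup

An *iteration* is one pass through Steps 2–4, and a *trial* is one call of Figure 1. Whenever a trial stops, the next one begins with the values it left behind. This produces an infinite sequence of iterations, whether or not every trial stops. A *run* consists of all trials up to and including the first one that changes no value.

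Tie-breaking is *systematic* if the choice made by TB2 depends only on the current state and the set of tied successors. Thus, two trials that begin with the same values are identical.

We treat two versions of the algorithm at once: FALCONS as shown in Figure 1, and FALCONS with G-UPDATE deleted.

## 3 Theoretical Results

### 3.1 Definitions

The state space is a directed graph on a set $S$, with a start state $s_{start}$ and a set $G$ of goal states. Its edges are called actions. We write $succ(s)$ and $pred(s)$ for the out-neighbors and in-neighbors of $s$, and $c(s,u)$ for the cost of the action from $s$ to $u$. Costs, g-values, and h-values are real numbers.

Let $sd(s)$ be the least cost of a path from $s_{start}$ to $s$, and let $gd(s)$ be the least cost of a path from $s$ to $G$. Each is infinite if there is no such path.

**D1** The values are *admissible* if $0 \le g(s) \le sd(s)$ and $0 \le h(s) \le gd(s)$ for every state $s$.

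**D2** The g-values are *consistent* if $g(s_{start}) = 0$ and $0 \le g(u) \le g(s) + c(s,u)$ whenever $s \ne s_{start}$ and $u \in succ(s)$.

### 3.2 Notation

Iterations are numbered $t = 0, 1, 2, \dots$ consecutively across trials, and $g^t$ and $h^t$ are the values at the beginning of iteration $t$. A maximum over the empty set is $-\infty$.

### 3.3 Assumptions

The assumptions are those of (Furcy & Koenig 2000b).

**A1** $S$ is finite.

**A2** $gd(s) < \infty$ for every state $s$.

**A3** Every action has positive cost.

**A4** $g^0$ and $h^0$ are admissible.

**A5** $g^0$ is consistent.

All statements below concern either FALCONS under A1–4, or FALCONS without G-UPDATE under A1–5. The minima in Figure 1 are well defined: a non-goal state has a successor by A2, and a visited state other than $s_{start}$ has a predecessor.

### 3.4 Proofs

We show that the values stay admissible (Lemma 1) and eventually stop changing (Lemma 2). We then construct the potential (Lemma 3) and deduce the theorem.

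**Lemma 1 (Admissibility)**
*The g- and h-values never decrease and are always admissible.*

**Proof:** Each update takes a maximum that includes the old value, so no value decreases. Suppose that $h \le gd$ before H-UPDATE is applied at $s \notin G$. Then

$$\min_{u \in succ(s)}\big(c(s,u) + h(u)\big) \le \min_{u \in succ(s)}\big(c(s,u) + gd(u)\big) = gd(s),$$

and every $p \in pred(s)$ satisfies $h(p) - c(p,s) \le gd(p) - c(p,s) \le gd(s)$. Hence $h \le gd$ after the update as well. The same argument, with the actions reversed and $\{s_{start}\}$ in place of $G$, shows that G-UPDATE preserves $g \le sd$. The claim follows from A4 by induction. ■

**Lemma 2 (Learning stops)**
*There is a time $T$ from which on no g- or h-value changes.*

**Proof:** Let $v$ stand for $g$ or $h$. By Lemma 1, each sequence $v^t(s)$ is nondecreasing. It is also bounded, because $sd(s)$ and $gd(s)$ are finite if $s$ is ever visited, and the sequence is constant otherwise. Let $v^\infty(s)$ be its limit, and call $d^t(s) := v^\infty(s) - v^t(s)$ the *deficit* of $s$. The deficits tend to zero, uniformly in $s$ by A1.

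If iteration $t$ changes $v(s)$, then $v^{t+1}(s) = v^t(u) + a$, where $u$ is a state and $|a|$ is an action cost. Therefore

$$d^{t+1}(s) - d^t(u) = v^\infty(s) - v^\infty(u) - a.$$

The right side has only finitely many possible values, and the left side tends to zero as $t$ grows. So both sides are zero for every sufficiently late change.

In other words, a late change merely copies the deficit of one state to another. No new deficit values appear from then on, so only finitely many ever occur. Since the deficits tend to zero, they are all eventually zero. ■

From now on, $g$, $h$, and $f$ denote the values at time $T$.

**Lemma 3 (Potential)**
*There is a function $\Phi : S \to [0,\infty)$ with $\Phi(s_{start}) = h(s_{start})$ such that every move from $s$ to $s'$ made at time $T$ or later satisfies*

$$c(s,s') + \Phi(s') \le \Phi(s). \tag{1}$$

**Proof:** By A1, we can choose $M \ge 0$ so large that, for all states $s$ and all $x, y \in succ(s)$,

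$$f(y) > f(x) \quad\Longrightarrow\quad M\big(f(y) - f(x)\big) \ge c(s,x) + h(x). \tag{2}$$

Define

$$\Phi(s) := h(s) + M\big(f(s) - h(s_{start})\big).$$

By F-CALC, $f(s) \ge h(s_{start})$, with equality at $s_{start}$ because $g(s_{start}) = 0$. Thus $\Phi \ge 0$ and $\Phi(s_{start}) = h(s_{start})$.

Consider a move from $s$ to $s'$ at time $T$ or later, and let $u \in succ(s)$ minimize $c(s,u) + h(u)$. Then

$$c(s,u) + h(u) \le h(s) \qquad\text{and}\qquad g(u) - c(s,u) \le g(s). \tag{3}$$

The first inequality holds because H-UPDATE leaves $h(s)$ unchanged. For $s \ne s_{start}$, the second holds because G-UPDATE leaves $g(s)$ unchanged, or by A5 if G-UPDATE is deleted. For $s = s_{start}$, it holds because $g(u) \le sd(u) \le c(s,u)$.

Adding the two inequalities gives $g(u) + h(u) \le g(s) + h(s)$, and hence $f(u) \le f(s)$. Together with the first inequality in (3), this yields

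$$c(s,u) + \Phi(u) \le \Phi(s).$$

It remains to check that $s'$ does at least as well as $u$, that is, $c(s,s') + \Phi(s') \le c(s,u) + \Phi(u)$. Step 2 ensures that $f(s') \le f(u)$. If the two f-values are equal, the required inequality is TB. Otherwise, it follows from (2) with $x = s'$ and $y = u$, since $c(s,u) + h(u) \ge 0$. ■

**Theorem 1 (Termination and convergence to a shortest path)**
*Consider FALCONS under A1–4, or FALCONS without G-UPDATE under A1–5, with systematic tie-breaking. Every trial terminates, and the run has finitely many trials. The last trial of the run and all later trials follow the same path, which is a shortest path from $s_{start}$ to $G$.*

**Proof:** Let $s_0, s_1, \dots, s_k$ be consecutive states of one trial, visited at time $T$ or later. Summing (1) gives

$$\sum_{i=0}^{k-1} c(s_i, s_{i+1}) \le \Phi(s_0) - \Phi(s_k) \le \Phi(s_0). \tag{4}$$

By A1 and A3, the action costs have a positive lower bound, so (4) bounds $k$. An infinite trial would make infinitely many moves after time $T$. Hence every trial terminates.

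Consequently, some trial begins at time $T$ or later. It changes no value, so the run is finite. By (4) and Lemma 1, its cost is at most

$$\Phi(s_{start}) = h(s_{start}) \le gd(s_{start}),$$

so it follows a shortest path.

Finally, the last trial of the run changes no value, so systematic tie-breaking makes every later trial identical to it. All of these trials therefore follow the shortest path just found. ■
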